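# A SHORT PROOF OF THE ASYMPTOTIC NORMALITY OF THE MAXIMUM EMPIRICAL LIKELIHOOD ESTIMATOR OF THE SPECTRAL MEASURE

Claude

*Autonomous unpublished manuscript*

The tail dependence of a bivariate distribution in a max-domain of attraction is described by a spectral measure. Einmahl and Segers (2009) estimated this measure by maximum empirical likelihood and obtained functional central limit theorems for the estimator. We give a short proof of these theorems. It counts the observations that cross one of two curves when the true margins are replaced by ranks. One argument covers all $L_p$ norms, all angles, and spectral measures with or without atoms at the endpoints. The original bias condition needs a repair: it has to be imposed at a constant multiple of the sample fraction $k/n$. A counterexample shows that the theorems fail otherwise, for every $p$. If $k$ is regularly varying with index less than one, the original condition suffices.

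**1. Introduction.** Suppose that a bivariate distribution is attracted to an extreme-value distribution. Once a norm has been chosen, the dependence structure of the limit is encoded by a finite measure $\Phi$ on $[0,\pi/2]$, the spectral measure of de Haan and Resnick (1977). Its natural rank-based estimator $\hat\Phi$ was shown to be asymptotically normal by Einmahl, de Haan and Piterbarg (2001) for the maximum norm. Einmahl and Segers (2009), henceforth ES, treated all $L_p$ norms, admitted atoms at $0$ and $\pi/2$, and reweighted $\hat\Phi$ into a maximum empirical likelihood estimator (MELE) $\tilde\Phi$ that is a true spectral measure. Their main results, Theorems 4.1 and 4.2, give the limit law of $\tilde\Phi$.

Our purpose is to prove these results simply, including the underlying limit theorem for $\hat\Phi$, where nearly all of the difficulty lies. The existing proofs write $\hat\Phi(\theta)$ as an empirical measure of a random set, whose boundary is built from tail empirical and tail quantile processes. This set is cut in two. Each part is enclosed between sets defined on a grid, whose mesh later tends to zero, and its measure is then expanded separately. Angles beyond $\pi/4$ require a reflection, and atoms require two further modifications of the proof. Lhaut and Segers (2023) give a more direct version, which yields an expansion on the original probability space. It retains the random sets and the grid, and it excludes atoms. Lhaut and Segers (2024) build on that expansion to treat the Euclidean likelihood variant of the MELE.

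We keep the sets fixed and move the points. In polar coordinates, $\Phi(\theta)$ is the measure of a rectangle, and passing to ranks displaces an observation by an amount of order $k^{-1/2}$. If a neighborhood of one side of the rectangle is magnified by the factor $\sqrt k$, the observations become uniformly spread in the direction across that side. The net number of crossings is therefore the integral of the displacement along the side (Lemma 6.2). Near the origin the angular displacements are larger, and there we simply magnify less. No quantile processes, random sets, grids or iterated limits occur. From empirical process theory we use only a textbook central limit theorem and the almost sure representation theorem.

Two points in the statements of ES have to be corrected. First, their bias conditions control a region that is smaller than the one the estimators use. We impose the same conditions at $ck/n$ instead of $k/n$, for any one constant $c>2^{1/p}$. This is no extra assumption for the usual sequences $k$ (Proposition 5.1), and without some such change the theorems are false (Example 5.2). Second, one term is missing from their limit process when there is an atom at $\pi/2$ (Remark 3.2). In all other respects our assumptions are those of ES, or weaker.

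Several ingredients are borrowed. Magnifying a neighborhood of a boundary is an idea of Khmaladze (2007) and Khmaladze and Weil (2008); see also Einmahl and Khmaladze (2011). The central limit theorem for changing classes of functions was applied to this problem by Lhaut and Segers (2023). The use of the uniform margins to bound the bias far from the origin comes from ES. Section 7 condenses the usual treatment of the Lagrange multiplier, as in Owen (2001) and ES.

Section 2 sets up the coordinates. Sections 3 and 4 state the results for $\hat\Phi$ and $\tilde\Phi$, and Section 5 discusses the bias condition. The theorems are proved in Sections 6 and 7, which do not depend on Section 5.

**2. Spectral measures in polar coordinates.** Let $(X_{i1},X_{i2})$, $i=1,\dots,n$, be independent and identically distributed, with continuous marginal distribution functions $F_1,F_2$. Put $U_{ij}=1-F_j(X_{ij})$ and let $P$ be the law of $(U_{i1},U_{i2})$. As in ES, we assume throughout that

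$$t^{-1}P(t\,\cdot)\to\Lambda\quad\text{vaguely on }[0,\infty]^2\setminus\{(\infty,\infty)\},\qquad t\downarrow0,\tag{2.1}$$

and that the restriction of $\Lambda$ to $[0,\infty)^2$ has a density $\lambda$ that is continuous except at the origin. Mass on the two lines at infinity is allowed. The measure $\Lambda$ has Lebesgue margins, lives on $\mathbb E=(0,\infty]^2\setminus\{(\infty,\infty)\}$, and satisfies $\Lambda(t\,\cdot)=t\Lambda$. Hence $\lambda$ is homogeneous of degree $-1$.

Fix $p\in[1,\infty]$; we suppress it in the notation. For $(x,y)\in\mathbb E$, define

$$\rho=1/\|(1/x,1/y)\|_p\in(0,\infty),\qquad u=\log(y/x)\in[-\infty,\infty].\tag{2.2}$$

Then $\rho\le x\wedge y\le2^{1/p}\rho$, and

$$x=\rho\,\xi_1(u),\quad y=\rho\,\xi_2(u),\qquad\text{where }\xi_1(u)=\|(1,e^{-u})\|_p,\quad\xi_2(u)=\|(e^u,1)\|_p.$$

Let $\omega(u)=1/(1+e^{-pu})$ if $p<\infty$ and $\omega(u)=\mathbf 1(u>0)$ if $p=\infty$. For real $u\neq0$,

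$$(\log\xi_1)'=\omega-1,\qquad(\log\xi_2)'=\omega.\tag{2.3}$$

By homogeneity, $\Lambda=d\rho\,H(du)$ for a finite measure $H$ on $[-\infty,\infty]$. We use the same letter for a measure and its distribution function. The *spectral measure* is given by

$$\Phi(\theta)=H(\log\tan\theta)=\Lambda\{\rho\le1,\ u\le\log\tan\theta\},\qquad\theta\in[0,\pi/2].$$

Since $dx\,dy=xy\rho^{-1}\,d\rho\,du$, the measure $H$ has on $\mathbb R$ the density

$$h=\xi_1\xi_2\,\lambda(\xi_1,\xi_2)=\xi_2\,\lambda(1,e^u)=\xi_1\,\lambda(e^{-u},1).\tag{2.4}$$

The last two expressions show that $h$ extends continuously to $[-\infty,\infty]$. So $h$ is bounded and, being integrable, satisfies $h(\pm\infty)=0$. Atoms of $H$ can occur only at $\pm\infty$.

**3. The empirical spectral measure.** Let $k=k_n$ satisfy $k\to\infty$ and $k/n\to0$. Put $(x_i,y_i)=(n/k)(U_{i1},U_{i2})$ and define the rescaled ranks

$$\hat x_i=k^{-1}\#\{l:x_l\le x_i\},\qquad\hat y_i=k^{-1}\#\{l:y_l\le y_i\}.$$

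Write $(\rho_i,u_i)$ and $(\hat\rho_i,\hat u_i)$ for the coordinates (2.2) of $(x_i,y_i)$ and $(\hat x_i,\hat y_i)$. The *empirical spectral measure* is

$$\hat\Phi(\theta)=k^{-1}\#\{i:\hat\rho_i\le1,\ \hat u_i\le\log\tan\theta\}.$$

Let $W_\Lambda$ be the centered Gaussian process, indexed by sets, with covariance $\Lambda(C\cap C')$. Put

$$W(r,v)=W_\Lambda\{\rho\le r,u\le v\},\qquad W_1(s)=W_\Lambda\{x\le s\},\qquad W_2(s)=W_\Lambda\{y\le s\}.$$

Each $W_j$ is a standard Wiener process, so $a_j(s)=W_j(s)/s$, with $a_j(\infty)=0$, is continuous on $(0,\infty]$. The limiting angular and radial displacements will be

$$\begin{aligned}A(r,u)&=a_2(r\xi_2(u))-a_1(r\xi_1(u)),\\ B(u)&=\omega(u)\,a_1(\xi_1(u))+\{1-\omega(u)\}\,a_2(\xi_2(u)).\end{aligned}$$

With $v=\log\tan\theta$, the limit process is

$$\alpha(\theta)=W(1,v)-\int_{[-\infty,v]}B\,dH-h(v)\int_0^1A(r,v)\,dr.\tag{3.1}$$

For $T\in[1,\infty]$, let $\mathcal L_T=\{(x,y)\in\mathbb E:x\wedge y\le1,\ x\vee y\le T\}$ and define the total variation

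$$\mathcal D_T(t)=|t^{-1}P(t\,\cdot)-\Lambda|(\mathcal L_T).$$

If $T<\infty$ and $P$ has a density, this is the quantity (3.5) of ES. Our bias condition is that, for some sequence $T=T_n\in[1,\infty]$,

$$\sqrt k\,\{\mathcal D_T(ck/n)+1/T\}\to0.\tag{B$_c$}$$

Put $\Theta_n=\{\theta:2/T\le\tan\theta\le T/2\}\cup\{\pi/2\}$. For $T=\infty$ this is all of $[0,\pi/2]$.

THEOREM 3.1. *Suppose that* $(\mathrm B_c)$ *holds for some $c>2^{1/p}$. Then versions of the samples, one for each $n$, and of $\alpha$ can be defined on one probability space so that*

$$\sup_{\theta\in\Theta_n}\bigl|\sqrt k\{\hat\Phi(\theta)-\Phi(\theta)\}-\alpha(\theta)\bigr|\to0\qquad\text{almost surely.}$$

REMARK 3.2. We compare $\alpha$ with the process $\alpha_p=W_\Lambda(C_{p,\cdot})+Z_{c,p}+Z_d$ of ES. The first terms agree. For $0<\theta<\pi/2$, by (2.4) and the substitution $x=r\xi_1(v)$, the last term of (3.1), with its sign, equals

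$$\int_0^{\xi_1(v)}\lambda(x,x\tan\theta)\{W_1(x)\tan\theta-W_2(x\tan\theta)\}\,dx.$$

This is the first part of $Z_{c,p}$. By (2.3) and (2.4),

$$B\,h\,du=\lambda(\xi_1,\xi_2)\{W_1(\xi_1)\,d\xi_2-W_2(\xi_2)\,d\xi_1\},$$

so $-\int_{-\infty}^vBh\,du$ is the integral along the curve $\rho=1$ that forms the rest of $Z_{c,p}$. Finally, the atoms of $H$ contribute

$$-\Phi(\{0\})W_2(1)-\mathbf 1(\theta=\pi/2)\,\Phi(\{\pi/2\})W_1(1).$$

The formula for $Z_d$ in ES omits the second of these terms. It is needed for their own observation that $\alpha_p=0$ under tail independence, since otherwise $\alpha_p(\pi/2)=W_1(1)$ in that case.

REMARK 3.3. Each of the bias conditions of ES implies $(\mathrm B_1)$. For their conditions (3.8), (3.11) and (4.10) this is immediate. Their condition (3.6), $\sqrt k\,\mathcal D_{n/k}(k/n)\to0$, gives $(\mathrm B_1)$ with $T=\infty$, because

$$\mathcal D_\infty(t)\le3\,\mathcal D_{1/t}(t),\qquad0<t\le1.\tag{3.2}$$

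Indeed, $t^{-1}P(t\,\cdot)$ has no mass in the two half-strips that make up $\mathcal L_\infty\setminus\mathcal L_{1/t}$. By equality of the margins, $\Lambda$ has mass at most $\mathcal D_{1/t}(t)$ in each of them. As $\alpha$ is uniformly continuous on $[0,\pi/2)$, Theorem 3.1 thus contains Theorems 3.1–3.3 of ES, with the bias evaluated at $ck/n$.

**4. The maximum empirical likelihood estimator.** Let $Q=\Phi/\Phi(\pi/2)$ and $\hat Q=\hat\Phi/\hat\Phi(\pi/2)$. Define

$$f(\theta)=\frac{\sin\theta-\cos\theta}{\|(\sin\theta,\cos\theta)\|_p},\qquad m(\psi)=-\int_0^{\pi/2}\psi(\theta)\,d\,\frac{\cos\theta}{\|(\sin\theta,\cos\theta)\|_p}.$$

Note that $|f|\le1$. The Lebesgue margins of $\Lambda$ give $\int\xi_j^{-1}\,dH=1$ for $j=1,2$, that is, $\int f\,dQ=0$ and $\Phi=Q/m(Q)$.

The measure $\hat Q$ puts equal weights on the $N$ angles $\hat\theta_i=\arctan(\hat y_i/\hat x_i)$ for which $\hat\rho_i\le1$. The MELE $\tilde Q$ gives these angles the weights $p_i\ge0$ that maximize $\prod_ip_i$ subject to $\sum_ip_i=1$ and $\sum_ip_if(\hat\theta_i)=0$. The MELE of the spectral measure is $\tilde\Phi=\tilde Q/m(\tilde Q)$. The Lagrange equations are

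$$\int\frac{f}{1+\tilde\mu f}\,d\hat Q=0,\qquad\tilde p_i=\frac1{N\{1+\tilde\mu f(\hat\theta_i)\}}.\tag{4.1}$$

With $I(\theta)=\int_{[0,\theta]}f\,dQ$, put

$$\beta=\frac{\alpha-\alpha(\pi/2)Q}{\Phi(\pi/2)},\qquad\gamma=\beta+\frac{\int\beta\,df}{\int f^2\,dQ}\,I,\qquad\delta=\frac{m(Q)\gamma-m(\gamma)Q}{m(Q)^2}.$$

Here $\int f^2\,dQ>0$, since $f$ vanishes only at $\pi/4$, where $Q$ has no atom.

THEOREM 4.1. *Suppose that* $(\mathrm B_c)$ *holds for some $c>2^{1/p}$. With probability tending to one, the first equation in* (4.1) *has exactly one root $\tilde\mu\in(-1,1)$, and $(\tilde p_i)$ is the unique maximizer. On the probability space of Theorem 3.1, almost surely,*

$$\sup_{\Theta_n}|\sqrt k(\tilde Q-Q)-\gamma|\to0,\qquad\sup_{\Theta_n}|\sqrt k(\tilde\Phi-\Phi)-\delta|\to0.$$

Theorems 4.1 and 4.2 of ES correspond to the following two special cases.

COROLLARY 4.2. *Let $t=ck/n$. Assume either that $c>2^{1/p}$, or that $c=1$ and $k$ satisfies* (5.1) *below, as it does when it is regularly varying with index in $[0,1)$. Then the assertions on* (4.1) *hold, and*

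$$\sqrt k(\tilde Q-Q)\xrightarrow{d}\gamma,\qquad\sqrt k(\tilde\Phi-\Phi)\xrightarrow{d}\delta,$$

(i) *in $D[0,\pi/2]$, if $\sqrt k\,\mathcal D_{1/t}(t)\to0$;*

(ii) *in $D[\eta,\pi/2-\eta]$ for each $\eta\in(0,\pi/4)$, if $\sqrt k\{\mathcal D_{2/\eta_n}(t)+\eta_n\}\to0$ for some sequence $\eta_n>0$.*

To obtain (i), take $T=\infty$ and use (3.2). To obtain (ii), take $T=2/\eta_n$. If $c=1$, apply Proposition 5.1 first.

**5. The bias condition.** If $\mathcal D_T(t)$ is bounded by means of powers of $t$ and $T$, as in all the examples of ES, the value of $c$ is irrelevant. It is also irrelevant for regular sequences $k$. Suppose that there are integers $n'=n'(n)\to\infty$ such that, for large $n$,

$$3k_n/n\le k_{n'}/n'=O(k_n/n)\qquad\text{and}\qquad k_n=O(k_{n'}).\tag{5.1}$$

If $k$ is regularly varying with index in $[0,1)$, this holds with $n'=\lfloor n/M\rfloor$ for a large constant $M$.

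PROPOSITION 5.1. *Under* (5.1), *condition* $(\mathrm B_1)$ *with $T_n$ implies* $(\mathrm B_3)$ *with $T_{n'}$.*

PROOF. The function $t\mapsto t\mathcal D_T(t)=|P-\Lambda|(t\mathcal L_T)$ is nondecreasing. Hence, with $T=T_{n'}$,

$$\sqrt{k_n}\{\mathcal D_T(3k_n/n)+1/T\}\le O(1)\sqrt{k_{n'}}\{\mathcal D_T(k_{n'}/n')+1/T\}\to0.\qquad\square$$

For general $k$, condition $(\mathrm B_1)$ is not enough. It says nothing about observations with $x_i\wedge y_i>1$, and some of these have $\hat\rho_i\le1$. This affects the bias estimate (6.23) of ES.

EXAMPLE 5.2. Let $p\in[1,\infty]$. We construct $P$ and a nondecreasing sequence $k$ that satisfy the hypotheses of both Theorems 4.1 and 4.2 of ES, but not their conclusions.

*The distribution.* Let $H$ have no atoms and an even, continuous density $h$ that is positive exactly on $(-\log3,\log3)$, with $\int h/\xi_1=1$. Then $\lambda$ is symmetric and positive exactly where $1/3<y/x<3$. Put $e(x)=\int_1^\infty\lambda(x,y)\,dy$, which vanishes for $x\le1/3$. Further, put

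$$t_j=2^{-j^2},\qquad b_j=j/(j!)^2,\qquad\chi_b=\mathbf 1_{(1,1+b)}-\mathbf 1_{(4,4+b)},$$

and let $\kappa>0$ be the minimum of $\lambda$ on $[1,2]^2\cup[4,5]^2$. Let $P$ have on $(0,1]^2$ the density

$$\lambda(x,y)+\frac{e(x)e(y)}{\int_0^1e}-\kappa\sum_{j\ge2}t_j^{-1}\chi_1(x/t_j)\,\chi_{b_j}(y/t_j).$$

The terms of the sum live on the disjoint squares $(t_j,5t_j)^2$, so this function is nonnegative by the homogeneity of $\lambda$. Its margins are uniform because $\int\chi_b=0$.

*The hypotheses.* The $j$th perturbation has $L_1$ norm $4\kappa b_jt_j$. Therefore

$$\mathcal D_\infty(t)\le8\kappa b_j\qquad\text{for }t_j<t\le t_{j-1},\ j\ge3.$$

In particular $\mathcal D_\infty(t)\to0$, which implies (2.1). Let $K_j=(j!)^4$ and $k_n=\lfloor\max_j(nt_j\wedge K_j)\rfloor$, so that $k\to\infty$ and $k/n\to0$. If $t_j<k/n\le t_{j-1}$, then $k\le K_{j-1}$. Hence, for every $a>0$,

$$\sqrt k\,\mathcal D_\infty(k/n)\le8\kappa/j\to0,\qquad\sqrt k\,(k/n)^a\le K_{j-1}^{1/2}\,t_{j-1}^a\to0.$$

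So conditions (3.6) and (4.10) of ES hold.

*Failure of the conclusions.* At $\theta_0=\arctan(1/3)$, all of $\Phi,Q,\alpha,\gamma,\delta$ vanish. Consider $n=K_j/t_j$, for which $k=K_j$, $k/n=t_j$ and $k^{-1/2}\le b_j$. The rectangle $(4,5)\times(1,1+k^{-1/2})$ contains a binomial number of points $(x_i,y_i)$, with mean $\kappa\sqrt k$. With probability tending to one there are at least $\kappa\sqrt k/2$ of them, and all have $\hat x_i\ge3$.

By the central limit theorem, the event $\#\{i:y_i\le1+k^{-1/2}\}\le k$ has limiting probability $\Pr\{\mathcal N(0,1)\le-1\}>0$. On this event the points in the rectangle have $\hat\rho_i\le\hat y_i\le1$. Thus $\sqrt k\,\hat\Phi(\theta_0)\ge\kappa/2$ with probability bounded away from zero.

Finally, $N\le4k$, because $\hat\rho_i\le1$ implies $\hat x_i\wedge\hat y_i\le2$. Whenever (4.1) has a root in $(-1,1)$, we have $\tilde p_i\ge1/(2N)$ and $m(\tilde Q)\le1$, so that

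$$\tilde\Phi(\theta_0)\ge\tilde Q(\theta_0)\ge\hat\Phi(\theta_0)/8.$$

This contradicts the asserted convergence of $\sqrt k\,\tilde Q(\theta_0)$ and $\sqrt k\,\tilde\Phi(\theta_0)$ to zero.

**6. Proof of Theorem 3.1.** Throughout, $n$ is large. Put

$$\varepsilon=k^{-1/2},\qquad r_0=2^{-1/p}c>1,\qquad L=\log(T/2),\qquad V_n=[-L,L]\cup\{\infty\},$$

so that $V_n=\log\tan\Theta_n$. Let $\Lambda_n$ put mass $1/k$ at each point $(x_i,y_i)$, let $\bar\Lambda_n=E\Lambda_n$, and set

$$\nu_n=\sqrt k(\Lambda_n-\bar\Lambda_n),\qquad w_{1n}(s)=\nu_n\{x\le s\},\qquad w_{2n}(s)=\nu_n\{y\le s\}.$$

The margins of $\bar\Lambda_n$ are Lebesgue measure on $(0,n/k]$. We use the weight $q(s)=s^{1/3}\vee s$ and the deterministic sets

$$S_n(r,v,z)=\{k^{-2/3}<\rho\le r,\ u\le v+\varepsilon z\rho^{-2/3}\},\qquad0\le r\le r_0,\ v\in V_n,\ |z|\le\log k.\tag{6.1}$$

Note that $\varepsilon\rho^{-2/3}\le k^{-1/18}$ when $\rho>k^{-2/3}$.

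We quote two results from van der Vaart and Wellner (1996).

(a) *Central limit theorem* (Theorem 2.11.22 with Theorem 2.6.7, in our normalization). Let $(\mathcal T,d)$ be a totally bounded semimetric space. Let $\{g_{n,\tau}:\tau\in\mathcal T\}$ be pointwise measurable VC-subgraph classes, with index bounded in $n$ and with envelope $G$. Assume that

- $\int G^2\,d\bar\Lambda_n=O(1)$, and $\int_{G>\eta\sqrt k}G^2\,d\bar\Lambda_n\to0$ for every $\eta>0$;
- $\int(g_{n,\tau}-g_{n,\tau'})^2\,d\bar\Lambda_n\le d(\tau,\tau')^2+o(1)$, uniformly in $\tau,\tau'$;
- the covariances of the processes $\tau\mapsto\int g_{n,\tau}\,d\nu_n$ converge.

Then these processes converge weakly in $\ell^\infty(\mathcal T)$ to a tight centered Gaussian process with uniformly $d$-continuous paths.

(b) *Almost sure representation* (Theorem 1.10.4 and Addendum 1.10.5). Weak convergence to a tight limit can be realized as almost sure convergence, by composing with measure-preserving maps from one probability space.

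The first lemma does not involve ranks.

LEMMA 6.1. *On a suitable probability space, almost surely,*

$$\sup_{s>0}|w_{jn}(s)-W_j(s)|/q(s)\to0,\qquad j=1,2,\tag{6.2}$$

$$\sup_{r,v,z}\bigl|\sqrt k(\Lambda_n-\Lambda)(S_n(r,v,z))-W(r,v)\bigr|\to0,\tag{6.3}$$

*with $r,v,z$ ranging as in* (6.1). *Moreover, $W_j/q$ is bounded, and $W(r,v)$ is continuous in $r$, uniformly in $v$.*

PROOF. *Bias.* By $(\mathrm B_c)$, we have $|\bar\Lambda_n-\Lambda|(c\mathcal L_T)=c\mathcal D_T(ck/n)=o(\varepsilon)$. Call a set *simple* if it is the union of a Borel subset of $c\mathcal L_T$ and two half-strips $(cT,\infty]\times E$ and $E'\times(cT,\infty]$, with Borel sets $E,E'\subset(0,c]$. Equality of the margins gives

$$(\bar\Lambda_n-\Lambda)((cT,\infty]\times E)=-(\bar\Lambda_n-\Lambda)((0,cT]\times E),$$

and likewise for $E'$. Hence $\bar\Lambda_n-\Lambda$ is $o(\varepsilon)$, uniformly over simple sets.

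If $T=\infty$, the sets (6.1) lie in $c\mathcal L_T$. Let $T<\infty$, and consider a point outside $c\mathcal L_T$ with $k^{-2/3}<\rho\le r_0$. It has $|u|>\log T=L+\log2$, whereas $|\varepsilon z\rho^{-2/3}|\le\log2$. So the condition on $u$ in (6.1) holds if $x>cT$ or $v=\infty$, and fails otherwise. Also, $1/\rho\le1/(x\wedge y)+1/(cT)$ gives $0\le x\wedge y-\rho\le r_0/T$. Consequently $S_n(r,v,z)$ differs from a simple set, with $E=(0,r]$ and $E'$ equal to $(0,r]$ or empty, only within

$$\{r<x\wedge y\le r+r_0/T\}\cup\{x\wedge y\le2k^{-2/3}\}.$$

Under both measures this set has mass at most $2r_0/T+4k^{-2/3}=o(\varepsilon)$. Simple sets remain simple when intersected with one another, or with $\{x\le s\}$ or $\{y\le s\}$ for $s<cT$. Therefore

$$(\bar\Lambda_n-\Lambda)(S)=o(\varepsilon),\tag{6.4}$$

uniformly over the sets (6.1), their pairwise intersections, and their intersections with such half-planes.

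*Fluctuations.* We apply (a) jointly to three families, placed at a large fixed distance from one another.

The first two families are $\mathbf 1(x\le s)/q(s)$ and $\mathbf 1(y\le s)/q(s)$, $s>0$. We give them the $L_2(\Lambda)$ distance, which dominates the $L_2(\bar\Lambda_n)$ distance. They are totally bounded, being $L_2$-continuous in $s$ and tending to zero as $s\to0$ or $s\to\infty$.

The third family consists of the indicators of $S_n(r,v^*,\zeta\log k)$, indexed by $(r,v,\zeta)\in[0,r_0]\times[-\infty,\infty]\times[-1,1]$. Here $v^*$ is the point of $[-L,L]$ nearest to $v$ if $v<\infty$, and $\infty^*=\infty$. Such a set differs from $R(r,v)=\{\rho\le r,u\le v\}$ by $\Lambda$-measure at most

$$k^{-2/3}H(\infty)+r_0\int_{|u|>L}h\,du+3r_0^{1/3}\varepsilon\log k\,\sup h\to0.$$

Let $d$ be the $L_2(\Lambda)$ distance between the indicators of the sets $R(r,v)$. It is totally bounded, since $d^2\le|r-r'|H(\infty)+r_0|H(v)-H(v')|$. The last display and (6.4) give the second condition in (a). Together with (2.1), they also show that all covariances converge to those of $W_1/q$, $W_2/q$ and $W$.

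In the coordinates $(\rho^{-2/3},u)$, each set (6.1) is an intersection of at most three half-planes. The other functions are multiples of indicators of nested sets. So the VC index is bounded. Pointwise measurability follows by approximating the parameters from above. The envelope $G=q(c)/q(x\wedge y)$ satisfies the first condition in (a), because $\int_0^\infty q^{-2}<\infty$ and the margins of $\bar\Lambda_n$ are dominated by Lebesgue measure. Now (a), (b) and (6.4) give the result. $\square$

The rest of the proof is deterministic. The next lemma counts crossings: $s_i$ is a position along a boundary, $z_i$ is a magnified distance to it, and $\Delta_i$ is a magnified displacement.

LEMMA 6.2. *Let $\sigma$ be a finite measure on a compact interval $J\subset[-\infty,\infty]$, and let $\Delta$ be a bounded Borel function on $J$. For each $n$, let finitely many triples $(s_i,z_i,\Delta_i)\in J\times\mathbb R^2$ be given, with $\Delta_i$ bounded uniformly in $i$ and $n$. Assume that:*

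(i) *$\varepsilon\,\#\{i:s_i\le s,\ z<z_i\le z'\}\to(z'-z)\,\sigma(s)$ for all real $z<z'$ and all $s\in J$ with $s>\min J$;*

(ii) *for $\sigma$-almost every $s$, we have $\Delta_i\to\Delta(s)$ whenever $i=i(n)$ is chosen, along a subsequence, so that $s_i\to s$ and $z_i$ stays bounded.*

*Then*

$$\varepsilon\sum_i\{\mathbf 1(z_i+\Delta_i\le0)-\mathbf 1(z_i\le0)\}\to-\int\Delta\,d\sigma.$$

PROOF. Take $M$ larger than $\sup|\Delta|$ and all $|\Delta_i|$. Only triples with $-M<z_i\le M$ contribute. Give each of them mass $\varepsilon$. By (i), the resulting measures on the compact set $J\times[-M,M]^2$ have bounded mass, and every weak limit point has $(s,z)$-margin $\sigma(ds)\,dz$.

Each point in the support of a limit measure is a limit of triples. By (ii), the third coordinate therefore equals $\Delta(s)$ almost everywhere. This identifies the limit, so the measures converge weakly. The summand is discontinuous only where $z=0$ or $z+\Delta=0$, which is a null set for the limit. Hence the sum converges to

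$$\int_J\int_{-M}^M\{\mathbf 1(z+\Delta(s)\le0)-\mathbf 1(z\le0)\}\,dz\,\sigma(ds)=-\int\Delta\,d\sigma.\qquad\square$$

PROOF OF THEOREM 3.1. Fix an outcome for which the conclusions of Lemma 6.1 hold. There is a constant $C$ such that $|W_j|\le Cq$ and, for large $n$, $|w_{jn}|\le Cq$.

A. *Displacements.* We have $\hat x_i=x_i+\varepsilon w_{1n}(x_i)$ and $\hat y_i=y_i+\varepsilon w_{2n}(y_i)$. If $\rho_i>k^{-2/3}$, it follows that

$$|\hat x_i/x_i-1|\vee|\hat y_i/y_i-1|\le C\varepsilon(\rho_i^{-2/3}\vee1)\le Ck^{-1/18}.\tag{6.5}$$

Put $a_{i1}=\sqrt k\log(\hat x_i/x_i)$ and $a_{i2}=\sqrt k\log(\hat y_i/y_i)$. From $\log\rho=\log x-\log\xi_1(u)$ and (2.3) we get the identities

$$\sqrt k(\hat u_i-u_i)=a_{i2}-a_{i1},\qquad\sqrt k\log(\hat\rho_i/\rho_i)=\omega_ia_{i1}+(1-\omega_i)a_{i2},\tag{6.6}$$

where $\omega_i\in[0,1]$ is the average of $\omega$ between $u_i$ and $\hat u_i$.

By (6.5) and (6.6), $\rho_i>r_0$ implies $\hat\rho_i>1$. The number of indices with $\rho_i\le k^{-2/3}$ is at most $2ks+2C\sqrt k\,q(s)$ with $s=2k^{-2/3}$, which is $o(\sqrt k)$. So we may, and from now on do, keep only the indices with $k^{-2/3}<\rho_i\le r_0$. For these, (6.5) and (6.6) show that

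$$\sqrt k(\hat\rho_i-\rho_i)\quad\text{and}\quad\sqrt k\,\rho_i^{2/3}(\hat u_i-u_i)\quad\text{are uniformly bounded.}\tag{6.7}$$

Suppose that $(\rho_i,u_i)\to(r,u)\in(0,r_0]\times[-\infty,\infty]$ for some choice $i=i(n)$. By (6.5) and (6.2),

$$a_{i1}=\{1+o(1)\}\,w_{1n}(x_i)/x_i\to a_1(r\xi_1(u)),$$

also when $\xi_1(u)=\infty$. The same holds for the second coordinate. Thus

$$\sqrt k(\hat u_i-u_i)\to A(r,u),\qquad\text{and}\qquad\sqrt k(\hat\rho_i-\rho_i)\to B(u)\ \text{ if }r=1,\ u\ne0.\tag{6.8}$$

B. *Decomposition.* Take any $\theta_n\in\Theta_n$ and put $v_n=\log\tan\theta_n$. It suffices to prove that $\sqrt k(\hat\Phi-\Phi)(\theta_n)-\alpha(\theta_n)\to0$ along a further subsequence of any given subsequence. We may therefore assume that $v_n\to v\in[-\infty,\infty]$, and that the $v_n$ are either all finite or all equal to $v$.

Since $H$ has no atoms in $\mathbb R$, its restrictions to $[-\infty,v_n]$ then converge in total variation to a measure $H^*\le H$. The function $B$ is bounded. For $r\le1$, the function $A(r,\cdot)$ is continuous and bounded by $2Cr^{-2/3}$. By dominated convergence,

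$$\alpha(\theta_n)-W(1,v_n)\to-\int B\,dH^*-h(v)\int_0^1A(r,v)\,dr.\tag{6.9}$$

On the other hand, $\Lambda(S_n(1,v_n,0))=\Phi(\theta_n)+o(\varepsilon)$. Changing first the radii and then the angles, we obtain from (6.3)

$$\begin{aligned}\sqrt k(\hat\Phi-\Phi)(\theta_n)-W(1,v_n)={}&\varepsilon\sum_{i:\,u_i\le v_n}\{\mathbf 1(\hat\rho_i\le1)-\mathbf 1(\rho_i\le1)\}\\&+\varepsilon\sum_{i:\,\hat\rho_i\le1}\{\mathbf 1(\hat u_i\le v_n)-\mathbf 1(u_i\le v_n)\}+o(1).\end{aligned}\tag{6.10}$$

We show that the two sums converge to the two terms on the right of (6.9).

C. *Crossings of $\rho=1$.* Apply Lemma 6.2 to the indices with $u_i\le v_n$, taking $J=[-\infty,\infty]$ and

$$s_i=u_i,\qquad z_i=\sqrt k(\rho_i-1),\qquad\Delta_i=\sqrt k(\hat\rho_i-\rho_i).$$

If $s>-\infty$, then $s\wedge v_n\in V_n$ eventually. The normalized count in (i) equals

$$\sqrt k\,\Lambda_n\bigl(S_n(1+\varepsilon z',s\wedge v_n,0)\setminus S_n(1+\varepsilon z,s\wedge v_n,0)\bigr)=(z'-z)H(s\wedge v_n)+o(1),$$

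by (6.3) and the continuity of $W$ in $r$. So (i) holds with $\sigma=H^*$. By (6.7) and (6.8), the other assumptions hold with $\Delta=B$. The first sum in (6.10) therefore tends to $-\int B\,dH^*$.

D. *Crossings of $u=v_n$.* If $v_n=v=\pm\infty$, the second sum vanishes, because $u_i$ and $\hat u_i$ are finite, and $h(v)=0$ as well. Otherwise apply Lemma 6.2 with $J=[0,r_0]$ and

$$s_i=\rho_i,\qquad z_i=\sqrt k\,\rho_i^{2/3}(u_i-v_n),\qquad\Delta_i=\mathbf 1(\hat\rho_i\le1)\sqrt k\,\rho_i^{2/3}(\hat u_i-u_i).$$

The normalized count in (i) is $\sqrt k\,\Lambda_n(S_n(s,v_n,z')\setminus S_n(s,v_n,z))$. The Gaussian term in (6.3) does not depend on $z$ and so cancels. The count therefore equals

$$\int_{k^{-2/3}}^s\int_z^{z'}h(v_n+\varepsilon\zeta r^{-2/3})\,d\zeta\,r^{-2/3}\,dr+o(1)\to(z'-z)\,h(v)\int_0^sr^{-2/3}\,dr.$$

So (i) holds with $\sigma(dr)=h(v)r^{-2/3}\,dr$. If $\rho_i\to r\notin\{0,1\}$ and $z_i$ stays bounded, then $u_i\to v$ and $\hat\rho_i\to r$. By (6.7) and (6.8), the other assumptions hold with $\Delta(r)=\mathbf 1(0<r<1)\,r^{2/3}A(r,v)$. The second sum in (6.10) therefore tends to $-h(v)\int_0^1A(r,v)\,dr$. $\square$

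**7. Proof of Theorem 4.1.** Keep the outcome fixed, and write $\psi_n\rightrightarrows\psi$ if $\sup_{\Theta_n}|\psi_n-\psi|\to0$. Since $\pi/2\in\Theta_n$, Theorem 3.1 gives $\sqrt k(\hat Q-Q)\rightrightarrows\beta$.

The complement of $\Theta_n$ has length at most $4/T=o(\varepsilon)$. Hence, for probability distribution functions $Q_n$, bounded measurable $\psi$ and Lipschitz $g$,

$$\sqrt k(Q_n-Q)\rightrightarrows\psi\quad\text{implies}\quad\sqrt k\int g\,d(Q_n-Q)=-\sqrt k\int(Q_n-Q)\,dg\to-\int\psi\,dg.\tag{7.1}$$

In particular, $\sqrt k\int f\,d\hat Q\to-\int\beta\,df$ and $\int f^2\,d\hat Q\to\int f^2\,dQ>0$. Integration by parts on $[0,\theta]$ similarly gives $\int_{[0,\cdot]}f\,d\hat Q\rightrightarrows I$.

For large $n$, the function

$$\Psi_n(\mu)=\int\frac f{1+\mu f}\,d\hat Q=\int f\,d\hat Q-\mu\int\frac{f^2}{1+\mu f}\,d\hat Q$$

is continuous and strictly decreasing on $(-1,1)$. For every real $z$,

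$$\sqrt k\,\Psi_n(\varepsilon z)\to(z_0-z)\int f^2\,dQ,\qquad\text{where }z_0=-\frac{\int\beta\,df}{\int f^2\,dQ}.$$

The limit changes sign at $z_0$. So $\Psi_n$ eventually has exactly one root $\tilde\mu$, and $\sqrt k\,\tilde\mu\to z_0$.

The weights $\tilde p_i$ are positive and satisfy both constraints, since $\sum_i\tilde p_i=1-\tilde\mu\Psi_n(\tilde\mu)=1$. Any feasible weights $p_i$ satisfy

$$N^{-1}\sum_ip_i/\tilde p_i=\sum_ip_i\{1+\tilde\mu f(\hat\theta_i)\}=1.$$

By the inequality of arithmetic and geometric means, $\prod_ip_i\le\prod_i\tilde p_i$, with equality only if $p_i=\tilde p_i$ for all $i$. These statements hold almost surely for all large $n$, and hence with probability tending to one.

Finally,

$$\sqrt k(\tilde Q-\hat Q)=-\sqrt k\,\tilde\mu\int_{[0,\cdot]}\frac f{1+\tilde\mu f}\,d\hat Q\rightrightarrows-z_0I,$$

so $\sqrt k(\tilde Q-Q)\rightrightarrows\beta-z_0I=\gamma$. By (7.1), $\sqrt k\{m(\tilde Q)-m(Q)\}\to m(\gamma)$. Therefore

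$$\sqrt k(\tilde\Phi-\Phi)=\frac{m(Q)\sqrt k(\tilde Q-Q)-\sqrt k\{m(\tilde Q)-m(Q)\}\,Q}{m(Q)\,m(\tilde Q)}\rightrightarrows\delta.\qquad\square$$

## REFERENCES

Einmahl, J. H. J., de Haan, L. and Piterbarg, V. I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. *Ann. Statist.* **29** 1401–1423.

Einmahl, J. H. J. and Khmaladze, E. V. (2011). Central limit theorems for local empirical processes near boundaries of sets. *Bernoulli* **17** 545–561.

Einmahl, J. H. J. and Segers, J. (2009). Maximum empirical likelihood estimation of the spectral measure of an extreme-value distribution. *Ann. Statist.* **37** 2953–2989.

de Haan, L. and Resnick, S. I. (1977). Limit theory for multivariate sample extremes. *Z. Wahrsch. Verw. Gebiete* **40** 317–337.

Khmaladze, E. V. (2007). Differentiation of sets in measure. *J. Math. Anal. Appl.* **334** 1055–1072.

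Khmaladze, E. V. and Weil, W. (2008). Local empirical processes near boundaries of convex bodies. *Ann. Inst. Statist. Math.* **60** 813–842.

Lhaut, S. and Segers, J. (2023). An asymptotic expansion of the empirical angular measure for bivariate extremal dependence. Available at arXiv:2305.16733.

Lhaut, S. and Segers, J. (2024). Testing parametric models for the angular measure for bivariate extremes. Available at arXiv:2411.12673.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC, Boca Raton, FL.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
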